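# SAVANNA: The Exact Error Floor of Sparse Federated Learning with Unreliable Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) on edge devices has to work with pruned models and lost updates. The SAFARI analysis of Mao et al. states that the convergence rate of FedAvg survives both. A simple example shows that an error floor remains. We determine this floor exactly, constant included, for smooth non-convex objectives and sparse outputs. One formula covers every sparsity level, initial norm, level of client dissimilarity and fraction of unreachable clients. We also give an algorithm, SAVANNA, that attains the floor with sparse models and sparse messages and without knowing the link reliabilities. After $T$ rounds its excess over the floor is $\mathcal O(1/\sqrt T)$ uniformly in the sparsity level, and $\mathcal O(1/T)$ at any fixed level. The noise term has linear speedup. For zero initialization, a matching lower bound shows that both regimes of this term are optimal.

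## I. Introduction

FL trains a model on data that stay on the participating devices [2]. These devices have little memory and bandwidth, so the model is often pruned. Their links also fail, with probabilities that are unknown and change over time. SAFARI [1] addresses both problems by combining local sparse training with substitutes for missing updates. For $m$ clients and $\tau$ local gradients per round, its Theorem 1 states a bound on the squared gradient norm with leading term $\mathcal O((1+\tau\sigma^2)/\sqrt{m\tau T})$.

However, that bound has no term for pruning, and it fails as stated (Section II-C). Other analyses of pruned training keep a residual proportional to the squared norm of the iterates [3], [4], which is unknown before training. They do not say what accuracy is achievable, how pruning interacts with lost updates, or how fast the best accuracy can be reached.

This paper answers the three questions. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $r$ the initial norm and $\delta$ the relative mask error. Let $\beta,\zeta$ be the dissimilarity constants and $\alpha$ the fraction of clients that may be unreachable. Put

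$$
c=\sqrt{1-\delta^2},\quad \rho=\frac c\delta,\quad \kappa=\frac{\alpha}{1-\alpha},\quad q=\kappa(\beta^2-1),\quad \theta=1-q .
$$

For $q<1$, the smallest squared gradient norm that can be guaranteed for a sparse output is

$$
\boxed{\ \varepsilon_*^2=\inf_{\lambda\ge0}R(\lambda),\quad R(\lambda)=\frac{2L\Delta+\lambda L^2r^2+\kappa\zeta^2I(\lambda)}{1+\theta I(\lambda)},\quad I(\lambda)=\rho\arctan\frac{\rho\lambda}{1+\lambda}.\ }\tag{1}
$$

Our contributions are the following.

- We propose SAVANNA and prove that its error is at most $\varepsilon_*^2$ plus terms that vanish with $T$. Neither the gradients nor the iterates are assumed bounded. When $\alpha=0$, the data may be arbitrarily heterogeneous.
- We prove that no algorithm with sparse output improves on $\varepsilon_*^2$, even on convex problems with exact gradients. When $q\ge1$, none improves on the trivial value $2L\Delta$.
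- We show that the noise term changes from order $T^{-1/2}$ to order $1/(\delta T)$ as $T$ grows, and prove a matching lower bound for $r=0$.

Section II gives the setting and earlier work, and Section III the method. Section IV states the results, Section V evaluates the floor, and Section VI concludes. The proofs are in the appendix.

## II. Background and Related Work

### A. Federated Learning

A server and $m$ clients minimize $\mathcal L=\frac1m\sum_{i=1}^m\mathcal L_i$ over $\mathbb R^d$. A family $\mathbb F\subseteq\{0,1\}^d$ lists the allowed masks. A vector $x$ is *sparse* if $x=x\odot\mathcal M$ for some $\mathcal M\in\mathbb F$, where $\odot$ is the entrywise product. Unstructured, layerwise and block pruning are special cases. A coordinate is *free* if every mask keeps it, as is common for bias parameters.

In each round the server attempts one exchange with each client. If the exchange succeeds, the client receives the broadcast, computes $\tau$ stochastic gradients at sparse models, and delivers its reply. Otherwise the client is idle for that round.

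### B. Practical Issues and Related Work

**Sparse Training.** For one machine, Lin et al. [3] prove a bound of order $T^{-1/2}+\delta^2L^2\,\mathbb E\|x^t\|^2$ on the squared gradient norm at a pruned iterate. Zhou et al. [4] obtain a residual of the same type for FL with client-specific masks. Both assume bounded gradients. Ren et al. [5] give an upper bound that includes pruning and packet errors. Khaled and Richtárik [6] study compressed iterates under strong convexity. To our knowledge, the exact worst-case floor has not been published for any of these sparse non-convex models.

**Unreliable Communications.** With dense models, unknown availability can be handled by stored updates [7], amplified updates [8] or implicit gossiping [9], [10]. Substitution by similar clients is analyzed in [11]. When a fraction of the clients can be withheld adversarially, the order of the unavoidable error is known [12]. For Byzantine clients, a breakdown threshold depending on the multiplicative dissimilarity constant appears in [13]. These works do not treat pruning.

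**Borrowed Ideas.** Our update is related to hard thresholding [14] with $\ell_2$ regularization [15]. Random regrowth of weights is used in [16]. Alternating a deterministic flow with gradient steps at Poisson times is the continuization technique of Even et al. [17]. Waiting for enough replies is a standard device, discussed for example in [8]. Our lower bounds use hidden clients in the manner of [12], [13], together with the oracle lower bound and Bernoulli noise of [18]. The new ingredients are the decay schedule and flow of Lemma 2, and the function of Lemma 4 that matches them exactly.

### C. A Motivating Example

Let every client hold $\mathcal L_i(x)=\frac12\|x-\mathbf 1\|^2$, with exact gradients and perfect links. Take $\tau=1$, $x^0=0$, and magnitude pruning to $k<d$ weights with fixed tie-breaking. All assumptions of [1] hold.

If $y^t$ is the pruned version of $x^t$, SAFARI sets $x^{t+1}=y^t-\eta(y^t-\mathbf 1)$. Hence

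$$\|\nabla\mathcal L(x^{t+1})\|^2\ge(1-\eta)^2(d-k)$$

for all $t$. With the prescribed $\eta=\sqrt{m/T}$, this does not tend to zero. A valid version of the theorem therefore needs a floor.

## III. Methods

We call the method SAVANNA, for SpArse learning with VANishing decay and raNdom mAsks. It uses the constants of Section IV-A, except for the link reliability $p$. It does not need to know $T$. We assume $q<1$.

### A. Core Concepts and Approach

**Slots.** Let $m'=(1-\alpha)m$ and $b=1+\lceil\ln m\rceil$. During a *slot*, the server repeats one sparse model $x$ and one mask $\mathcal M$. A client that is reached averages $\tau$ stochastic gradients at $x$ and returns the entries selected by $\mathcal M$.

The slot ends once $m'$ clients have each delivered $b$ replies, with ties broken by index. The server averages the first $b$ replies of these clients. In effect, each missing client is replaced by the mean of those present. The sampling variance of a slot is at most $V=\sigma^2/(m'\tau b)$.

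**Random Masks.** Each gradient step uses a fresh random mask, shared by all clients, that keeps every coordinate with probability $c^2$. Lemma 1 provides such a mask. If any $k$ of the $d$ weights may be kept, it is a uniformly random $k$-subset.

**Vanishing Decay.** The server keeps an internal time $s$. Starting from $\lambda(0)=\lambda_0$, define

$$
\lambda'(s)=-\frac{Q(\lambda(s))}{1+\lambda(s)},\qquad Q(\lambda)=\lambda^2+2\delta^2\lambda+\delta^2,\qquad w(s)=\frac{c^2}{1+\lambda(s)},\tag{2}
$$

up to the time $S$ at which $\lambda(S)=0$. At a gradient step, pruning and weight decay shrink the model by the factor $w$ on average. Between steps, the server offsets this by scaling the model up at rate $1-w$.

### B. The SAVANNA Algorithm

Write $\bar\zeta^2=\kappa\zeta^2/\theta$. If $\bar\zeta^2<2L\Delta$, let $\lambda_*$ minimize $R$. It is finite for $r>0$. For $r=0$ we take $\lambda_*=\infty$ and read $\lambda_*r^2$ as $0$.

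**Algorithm 1 (SAVANNA).** For $n=1,2,4,\dots$, run Algorithm 2 with budget $n$, adding idle slots so that the run takes exactly $n$ slots. After $T$ rounds, the output $\hat x_T$ is the result of the last finished run, or $x^0$ if there is none.

**Algorithm 2 (One Run with $n$ Slots).**

1. Put $v=V/n$. If $v>L\Delta$ or $\bar\zeta^2\ge2L\Delta$, return $x^0$.
2. Put $K=\min\{n/16,\sqrt{L\Delta/v}\}$ and choose $\lambda_0$ so that
$$I(\lambda_0)=I_0:=\min\{K,\ (1-e^{-n/16})I(\lambda_*)\}.$$
3. Draw the points $s_1<\dots<s_N$ of a rate-one Poisson process on $[0,S]$. If $N>n/2$, return $x^0$.
4. Put $A=1+\int_0^S\sqrt{w}\,ds$ and $Z_j=\sum_{l\le j}\sqrt{w(s_l)}$. Give step $j$ a total of $n_j=\lceil na_j/2\rceil$ slots, where
$$a_j=\frac{A}{A+Z_{j-1}}-\frac{A}{A+Z_j}.$$
5. Start at $x(0)=x^0$, and follow $x'(s)=(1-w(s))x(s)$ between the points $s_j$. At $s_j$, draw a mask $\mathcal M_j$ and average $n_j$ slots at the model $x(s_j-)$. This gives a masked gradient estimate $\mathcal M_j\odot\hat g_j$. Set
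$$x(s_j)=\frac{\mathcal M_j\odot\big(x(s_j-)-\hat g_j/L\big)}{1+\lambda(s_j)}.\tag{3}$$
6. Return $\hat x=x(\hat s)$. The independent time $\hat s$ has density $\theta w(s)/(1+\theta I_0)$ on $[0,S)$ and mass $1/(1+\theta I_0)$ at $S$.

Since $\sum_ja_j\le1$, a run uses at most $n/2+N\le n$ slots. Every model and every reply is sparse.

## IV. Theoretical Analysis

**Notation.** The norm is Euclidean, and $C$ denotes a universal constant that may change from line to line. We write $I_\infty=\rho\arctan\rho$ and

$$
\Gamma(v)=\min\Big\{L\Delta,\ \sqrt{L\Delta v},\ \frac v\delta\Big\},\qquad v_T=\frac{\sigma^2}{m'\tau pT},\qquad T_p=\frac{pT}{b}.
$$

### A. Assumptions

**1) Functions.**

- **Smoothness.** *The gradient of $\mathcal L$ is $L$-Lipschitz. The initial model $x^0$ is sparse, $\|x^0\|\le r$, and $\mathcal L(x^0)-\inf\mathcal L\le\Delta$.*
- **Unbiased Gradient and Bounded Variance.** *Each stochastic gradient of client $i$ at $x$ uses a fresh sample, has mean $\nabla\mathcal L_i(x)$, and has variance at most $\sigma^2$.*
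- **Bounded Dissimilarity** (needed only if $\alpha>0$). *For some $\beta\ge1$ and $\zeta\ge0$, every sparse $x$ satisfies*
$$\frac1m\sum_i\|\nabla\mathcal L_i(x)\|^2\le\beta^2\|\nabla\mathcal L(x)\|^2+\zeta^2 .$$

In [1], smoothness is required of every $\mathcal L_i$ and dissimilarity is required at every $x$. The pairwise similarity-preservation assumption of [1] is not imposed here.

**2) Sparse Models.**

- **Mask-induced Error.** *The constant $\delta=\max_{\|x\|=1}\min_{\mathcal M\in\mathbb F}\|x-x\odot\mathcal M\|$ lies in $(0,1)$.*

This is the smallest constant for which the mask assumption of [1] can hold with masks from $\mathbb F$. Keeping $k$ of $d$ weights gives $\delta^2=1-k/d$.

**3) Communication Networks.**

- **Unknown and Unstable Links.** *There is an unknown set of $m'=(1-\alpha)m\ge1$ clients whose exchanges succeed with probability at least $p>0$ in each round, conditionally on the past of all links. The link process is independent of the samples and of the server's random choices.*

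Links may be correlated across clients and over time. The remaining $\alpha m$ clients may never be reached.

### B. Descent Lemma with Sparsification

The mask assumption allows a different mask for each vector. One random mask does as well for all vectors at once.

**Lemma 1** (Uniform Masks). *There is a random mask that is entrywise at most some member of $\mathbb F$ and keeps each coordinate with probability exactly $c^2$.*

The next lemma is the main step of the upper bound. The flow cancels the cross term created by pruning, and the schedule (2) cancels the term in $\|x\|^2$.

**Lemma 2** (Descent with Vanishing Decay). *Fix the link realization. If the early return in step 3 is omitted, steps 3–6 satisfy*

$$
\mathbb E\|\nabla\mathcal L(\hat x)\|^2\le R(\lambda_0)+\frac{V}{1+\theta I_0}\,\mathbb E\sum_{j=1}^N\frac{w(s_j)}{n_j}.
$$

### C. Global Convergence

**Lemma 3.** *For every fixed link realization, the output of Algorithm 2 satisfies*

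$$
\mathbb E\|\nabla\mathcal L(\hat x)\|^2\le\varepsilon_*^2+\frac C\theta\Big[\Gamma(V/n)+\frac{L\Delta}{n}e^{-\delta n/32}\Big].
$$

Counting the slots completed in $T$ rounds gives the main theorem.

**Theorem 1.** *Under the assumptions of Section IV-A, if $q<1$, then for every $T\ge1$ the sparse output of SAVANNA satisfies*

$$
\mathbb E\|\nabla\mathcal L(\hat x_T)\|^2\le\varepsilon_*^2+\frac C\theta\Big[\Gamma(v_T)+\frac{L\Delta}{T_p}e^{-\delta T_p/C}\Big].\tag{4}
$$

**Comparison with Earlier Bounds.** Take $\alpha=0$, so that $\theta=1$. The noise term in (4) is then at most a constant times

$$
\min\Big\{\sqrt{\frac{L\Delta\sigma^2}{m\tau pT}},\ \frac{\sigma^2}{\delta\,m\tau pT}\Big\}.
$$

The first entry is the rate of dense minibatch SGD on the gradients that are delivered. It avoids the extra factor $\tau$ in [1], and no dissimilarity term appears. The second entry decays faster than the $T^{-1/2}$ terms of [1], [3], [4]. Unlike the residuals in [3], [4], the floor is known before training.

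### D. Optimality

**Lemma 4.** *Suppose that $\varepsilon^2(1+I(\lambda))\le D+\lambda L^2r^2$ for all $\lambda\ge0$. Then there are a convex $L$-smooth function $f$ and a sparse $x^0$ of norm $r$ such that $2L(f(x^0)-\min f)\le D$ and $\|\nabla f(x)\|\ge\varepsilon$ at every sparse $x$.*

**Theorem 2** (The Floor Is Exact). *Fix any $L,\Delta,r,\beta,\zeta,\alpha$ and any mask family, with at least one free coordinate if $\alpha>0$. If $q<1$, there are two convex problems with exact gradients that satisfy the assumptions and have the following property. For every $T$, every algorithm with sparse output has*

$$\mathbb E\|\nabla\mathcal L(\hat x_T)\|^2\ge\varepsilon_*^2$$

*on one of them. If $q\ge1$, the same holds with $2L\Delta$ in place of $\varepsilon_*^2$.*

By Theorems 1 and 2, the minimax error for $q<1$ converges to exactly $\varepsilon_*^2$. In particular, it depends on the mask family only through $\delta$.

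**Theorem 3** (The Noise Term Is Optimal). *Let $r=0$, $q<1$, $\bar\zeta^2\le L\Delta$ and $pT\ge1$. Suppose that the mask family has sufficiently many free coordinates, where the number may depend on all parameters, including $T$. Then every algorithm with sparse output has, on some problem satisfying the assumptions,*

$$
\mathbb E\|\nabla\mathcal L(\hat x_T)\|^2\ge\varepsilon_*^2+\frac{\theta^3(1-\delta)^2}{C}\,\Gamma(v_T).
$$

This matches the noise term of (4) up to a constant when $q$ and $\delta$ are bounded away from one.

**Remark 1.** Masks that keep any $k$ of $d$ weights have no free coordinates. However, a $k$-sparse vector is also $k$-sparse on its first $d-d'$ coordinates. A lower bound that needs $d'<d-k$ free coordinates therefore holds with $\delta^2=1-k/(d-d')$. The difference vanishes as $d\to\infty$ with $k/d$ fixed.

**Remark 2.** If $\beta=1$ or $\alpha=0$, the problems in Theorem 2 satisfy the smoothness and dissimilarity assumptions of [1] in their original form. Otherwise they use our weaker forms: the clients are $\beta^2L$-smooth, and dissimilarity is guaranteed at sparse models.

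Allowing a dense output does not remove the floor.

**Proposition 1.** *Let $\alpha=r=0$. Every algorithm that evaluates gradients only at sparse models, whatever vector it returns, has $\mathbb E\|\nabla\mathcal L(\hat x_T)\|^2\ge\varepsilon_*^2/72$ on some problem with identical clients and exact gradients.*

## V. Numerical Values of the Floor

This section evaluates (1); we report no training experiments. For $r=0$, $\beta=1$ and $\kappa\zeta^2\le2L\Delta$,

$$
\varepsilon_*^2=\frac{2}{1+I_\infty}\,L\Delta+\frac{I_\infty}{1+I_\infty}\,\kappa\zeta^2 .
$$

| Pruned fraction $\delta^2$ | 1% | 20% | 50% | 80% |
|---|---|---|---|---|
| Coefficient of $L\Delta$ | 0.128 | 0.622 | 1.120 | 1.624 |
| Coefficient of $\kappa\zeta^2$ | 0.936 | 0.689 | 0.440 | 0.188 |

The joint floor is smaller than the sum of the floors for pruning alone and for lost clients alone. At the 80% sparsity used in [1], it is close to the trivial bound $2L\Delta$. The good accuracy observed there must therefore rely on structure beyond these assumptions.

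## VI. Conclusion

We found the exact worst-case error floor of sparse FL over unreliable links, and an algorithm that approaches it at rate $\mathcal O(1/T)$. The results are minimax statements, so a trajectory-dependent bound may be smaller on a particular problem. Three questions remain open: the exact floor for dense outputs, the optimal noise term for $r>0$, and the optimal form of the last term in (4).

## Appendix

We first record some identities. We have

$$Q(\lambda)=(\lambda+\delta^2)^2+\delta^2c^2=\delta^2\big((1+\lambda)^2+\rho^2\lambda^2\big),\qquad I'(\lambda)=\frac{c^2}{Q(\lambda)}.$$

Thus $I$ is increasing and concave. By (2), $\int_0^Sw\,ds=I_0$, so step 6 defines a probability distribution.

Let $\phi=\arctan\rho$, so that $\sin\phi=c$ and $\cos\phi=\delta$. The function $\cos\phi+\phi\sin\phi$ increases on $[0,\pi/2]$, which gives

$$
1\le\delta(1+I_\infty)=\cos\phi+\phi\sin\phi\le\pi/2.\tag{5}
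$$

The subtraction formula gives $\sin(\phi-I_0/\rho)=c\delta/\sqrt{Q(\lambda_0)}$. Also $1+\lambda=c^2+Q'(\lambda)/2$, and $\sin t/t$ decreases on $(0,\pi/2]$. Therefore

$$
S=\int_0^{\lambda_0}\frac{1+\lambda}{Q(\lambda)}\,d\lambda=I_0+\ln\frac{\sin\phi}{\sin(\phi-I_0/\rho)}\le I_0+\ln\frac1{1-I_0/I_\infty}.\tag{6}
$$

We also use the standard inequality $\|\nabla\mathcal L(x)\|^2\le2L(\mathcal L(x)-\inf\mathcal L)$.

### A. Proof of Lemma 1

Let $\mu$ be a probability vector on the coordinates. Applying the definition of $\delta$ to $x=(\sqrt{\mu_l})_l$ gives $\max_{\mathcal M\in\mathbb F}\langle\mu,\mathcal M\rangle\ge c^2$. By von Neumann's minimax theorem, some distribution on $\mathbb F$ keeps each coordinate $l$ with probability $\pi_l\ge c^2$. Draw a mask from this distribution, and then retain each kept coordinate $l$ independently with probability $c^2/\pi_l$. ∎

### B. Proof of Lemma 2

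If the process needs more than $n$ slots, extend the run by virtual slots with arbitrary fixed sets of $m'$ clients. Let $\mathcal G_j$ be the history up to and including the time $s_j$, before the mask and samples of step $j$ are drawn.

**Bounding the aggregation error.** Fix a sparse $x$ and write $g=\nabla\mathcal L(x)$. Let $a$ be the mean of $\nabla\mathcal L_i(x)-g$ over the $m'$ clients of a slot. If $\alpha=0$, then $a=0$. Otherwise the mean over the other clients is $-a/\kappa$, and Jensen's inequality gives

$$
\frac{\|a\|^2}{\kappa}=(1-\alpha)\|a\|^2+\frac{\alpha\|a\|^2}{\kappa^2}\le\frac1m\sum_i\|\nabla\mathcal L_i(x)-g\|^2\le(\beta^2-1)\|g\|^2+\zeta^2.\tag{7}
$$

By convexity, the same bound holds for the average of $a$ over several slots. Hence, at $x=x(s_j-)$, the error $e=\hat g_j-g$ satisfies

$$
\mathbb E[\|e\|^2\mid\mathcal G_j]\le q\|g\|^2+\kappa\zeta^2+V/n_j.\tag{8}
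$$

Here $\hat g_j$ is the average before masking. The mask $\mathcal M_j$ is independent of $(\mathcal G_j,e)$.

**The flow.** Put $X=Lx$ and

$$\Psi(s,x)=2L(\mathcal L(x)-\inf\mathcal L)+\lambda(s)\|X\|^2 .$$

Along the flow, the derivative of $\Psi$ is

$$
\Lambda(s,x)=2(1-w)\langle g,X\rangle+\big(2\lambda(1-w)+\lambda'\big)\|X\|^2.
$$

**The gradient step.** Put $z=X-g$. By (3), the new scaled model is $X^+=\mathcal M_j\odot(z-e)/(1+\lambda)$. Smoothness gives

$$2L\big(\mathcal L(x^+)-\mathcal L(x)\big)\le-\|g\|^2+\|X^+-z\|^2 .$$

Expanding the squares gives

$$
\|X^+-z\|^2+\lambda\|X^+\|^2=\|z\|^2-\frac{\|\mathcal M_j\odot z\|^2-\|\mathcal M_j\odot e\|^2}{1+\lambda}.
$$

Averaged over the mask, the jump of $\Psi$ is therefore at most

$$
\begin{aligned}
&-\|g\|^2-\lambda\|X\|^2+(1-w)\|X-g\|^2+w\|e\|^2\\
&\quad=-\Lambda(s,x)-w\|g\|^2+w\|e\|^2+\big[(1-w)(1+2\lambda)-\lambda+\lambda'\big]\|X\|^2 .
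\end{aligned}
$$

Since $1-w=(\lambda+\delta^2)/(1+\lambda)$, we have $(1-w)(1+2\lambda)-\lambda=Q(\lambda)/(1+\lambda)$. The bracket vanishes by (2). By (8), the expected jump given $\mathcal G_j$ is at most

$$
-\Lambda(s_j,x)-\theta w\|g\|^2+w\kappa\zeta^2+wV/n_j.\tag{9}
$$

**Summation.** The number $n_j$ depends only on $s_1,\dots,s_j$, so $x(s-)$ is predictable. For integrable predictable $h$, the compensation formula states that $\mathbb E\sum_jh(s_j)=\mathbb E\int h(s)\,ds$.

Apply it to the first three terms of (9), stopping at $S$ or at the $l$-th step, whichever comes first. All terms are integrable up to that time, because the flow multiplies the norm by at most $e^S$, gradients grow at most linearly, and (8) holds. The terms $\Lambda$ cancel the contribution of the flow. Letting $l\to\infty$ and using Fatou's lemma yields

$$
\mathbb E\Psi(S,x(S))+\theta\int_0^Sw\,\mathbb E\|\nabla\mathcal L(x(s))\|^2ds\le2L\Delta+\lambda_0L^2r^2+\kappa\zeta^2I_0+V\,\mathbb E\sum_j\frac{w(s_j)}{n_j}.
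$$

As $\lambda(S)=0$, we have $\Psi(S,x(S))\ge\|\nabla\mathcal L(x(S))\|^2$. Dividing by $1+\theta I_0$ proves the lemma. ∎

### C. Proof of Lemma 3

Note that $\varepsilon_*^2\le R(0)=2L\Delta$ and

$$
R(\lambda)=\bar\zeta^2+\frac{2L\Delta-\bar\zeta^2+\lambda L^2r^2}{1+\theta I(\lambda)}.\tag{10}
$$

If $\bar\zeta^2\ge2L\Delta$, then $\varepsilon_*^2=2L\Delta$. If $v>L\Delta$, then $\Gamma(v)=L\Delta$. In both cases $x^0$ satisfies the claim. In the remaining case, $v\le\Gamma(v)$, and (5) with $I_0\le\min\{K,I_\infty\}$ gives

$$(1+I_0)v\le C\,\Gamma(v).\tag{11}$$

**Bounding $R(\lambda_0)$.** We have $\lambda_0\le\lambda_*$. If $I_0=(1-e^{-n/16})I(\lambda_*)$, comparing numerators and denominators in (10) gives

$$R(\lambda_0)\le\varepsilon_*^2+\frac{2L\Delta}{e^{n/16}-1}\le\varepsilon_*^2+\frac{32L\Delta}{n}e^{-n/32}.$$

Otherwise $I_0=K$. Concavity of $I$ makes $\lambda/(1+\theta I(\lambda))$ increasing, so (10) gives $R(\lambda_0)\le\varepsilon_*^2+2L\Delta/(\theta K)$. There are two cases.

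- If $K=\sqrt{L\Delta/v}$, then $L\Delta/K=I_0v\le C\,\Gamma(v)$ by (11).
- If $K=n/16$, then $\delta n\le8\pi$ by (5), so $L\Delta/K\le C(L\Delta/n)e^{-\delta n/32}$.

**Bounding the noise.** The inequality $(y-x)xy\le(y^3-x^3)/3$ for $y\ge x$ gives

$$
\sum_j\frac{w(s_j)}{a_j}=\frac1A\sum_j(Z_j-Z_{j-1})(A+Z_{j-1})(A+Z_j)\le\frac{(A+Z_N)^3}{3A}.
$$

The $l$-th cumulant of $Z_N$ is $\int_0^Sw^{l/2}ds\le A-1$, so $\mathbb EZ_N^3\le A^3$. By Minkowski's inequality, the expectation of the sum is at most $8A^2/3$.

To bound $A$, split the integral at $\lambda=1$ and use $Q(\lambda)\ge\lambda^2$ beyond that point:

$$
A-1=\int_0^{\lambda_0}\frac{c\sqrt{1+\lambda}}{Q(\lambda)}\,d\lambda\le\frac{\sqrt2\,I_0}{c}+2\sqrt2 .
$$

Moreover, $I_0/c-I_0\le\frac{\pi\rho}{2}\cdot\frac{1-c}{c}\le\frac\pi2$. Hence $A\le7(1+I_0)$. Since $V/n_j\le2v/a_j$, the noise term of Lemma 2 is at most

$$\frac{16A^2v}{3\theta(1+I_0)}\le\frac C\theta\,\Gamma(v).$$

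**The early return.** By (6) and step 2, $S\le n/8$. Thus $\Pr(N>n/2)\le e^{(e-1)S-n/2}\le e^{-n/4}$. Returning $x^0$ on this event adds at most $2L\Delta e^{-n/4}$ to the bound of Lemma 2. Adding the three contributions proves the lemma. ∎

### D. Proof of Theorem 1

Divide the rounds into windows of length $H=\lceil4b/p\rceil\le5b/p$. Let $Y$ count the successful exchanges, within one window, of one of the $m'$ guaranteed clients. Conditionally on the past,

$$\mathbb Ee^{-Y}\le\big(1-p(1-e^{-1})\big)^H\le e^{-2b},$$

so $\Pr(Y<b)\le e^{-b}$. With conditional probability at least $1-me^{-b}\ge1/2$, all these clients deliver $b$ replies in the window. In that case a slot ends in the window.

Suppose $T\ge H$, and put $J=\lfloor T/H\rfloor\ge T_p/10$. The number $n_T$ of completed slots stochastically dominates a $\mathrm{Binomial}(J,1/2)$ variable. Hoeffding's inequality gives $\Pr(n_T<J/4)\le e^{-J/8}$.

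If $n_T\ge J/4$, the last finished run has budget $n>n_T/4\ge T_p/160$, and so $V/n\le160v_T$. This budget depends only on the links. We may therefore apply Lemma 3 conditionally on the links, which gives (4) on this event.

On the complementary event, Lemma 3 or the trivial bound at $x^0$ gives conditional error at most $\varepsilon_*^2+CL\Delta/\theta$. The added term $CL\Delta e^{-T_p/80}/\theta$ is absorbed in (4). Finally, if $T<H$, then $T_p<5$ and the same crude bound implies (4). ∎

### E. Proof of Lemma 4

By rescaling, assume $L=1$. For $\varepsilon=0$ take $f=0$, so let $\varepsilon>0$.

By the definition of $\delta$, there are a unit vector $u$ and a mask $\mathcal M_0\in\mathbb F$ with

$$\|u\odot\mathcal M\|\le c=\|u\odot\mathcal M_0\|\qquad\text{for all }\mathcal M\in\mathbb F.$$

Put $x^0=(r/c)\,u\odot\mathcal M_0$. It is sparse and has norm $r$.

**Case $r>\varepsilon\rho$.** Let $x^*=x^0+(\varepsilon/\delta)(u-u\odot\mathcal M_0)$ and $f(x)=\frac12\|x-x^*\|^2$. Then $\|x^*\|^2=r^2+\varepsilon^2$. Entrywise, $|x^*|\le(r/c)|u|$, so $\|x^*\odot\mathcal M\|\le r$ for every mask. Every sparse vector is therefore at distance at least $\varepsilon$ from $x^*$. Also, $2f(x^0)=\varepsilon^2\le D$ by the hypothesis at $\lambda=0$.

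**Case $r\le\varepsilon\rho$.** Write $t=\langle u,x\rangle$ and set $f(x)=\varphi(t)+\frac12\|x-tu\|^2$, where $\min\varphi=0$ and

$$
\varphi'(t)=\begin{cases}-\varepsilon,&t\le0,\\-\sqrt{\varepsilon^2-t^2/\rho^2},&0\le t\le\varepsilon c\rho,\\ t-\varepsilon/\delta,&t\ge\varepsilon c\rho.\end{cases}
$$

The derivative is continuous, with value $-\varepsilon\delta$ at $t=\varepsilon c\rho$. On the middle interval, $\varphi''$ increases from $0$ to $1$. Thus $f$ is convex and $1$-smooth, with minimum $0$.

A sparse $x$ has $|t|\le c\|x\|$, and hence $\|x-tu\|^2\ge t^2/\rho^2$. It follows that

$$\|\nabla f(x)\|^2\ge\varphi'(t)^2+t^2/\rho^2\ge\varepsilon^2 .$$

On the last interval, this uses $(t-\varepsilon/\delta)^2+t^2/\rho^2=\varepsilon^2+(t/c-\varepsilon\rho)^2$.

It remains to bound $W(r):=2f(x^0)=2\varphi(cr)+\delta^2r^2$. For $0<r\le\varepsilon\rho$, put

$$\lambda_r=c\sqrt{\varepsilon^2/r^2-\delta^2}-\delta^2\ge0 .$$

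Direct differentiation gives $W'(r)=-2r\lambda_r$. Also $Q(\lambda_r)=c^2\varepsilon^2/r^2$, so $\varepsilon^2I'(\lambda_r)=r^2$. The function $\varepsilon^2(1+I(\lambda_r))-\lambda_rr^2$ therefore has the same derivative as $W$. Both equal $\varepsilon^2$ at $r=\varepsilon\rho$, where $\lambda_r=0$. Hence

$$W(r)=\varepsilon^2(1+I(\lambda_r))-\lambda_rr^2 .$$

For the given $r>0$, this is at most $D$ by hypothesis. For $r=0$, continuity gives $W(0)\le\varepsilon^2(1+I_\infty)\le D$. ∎

### F. Proof of Theorem 2

If $\alpha=0$, give every client the function of Lemma 4 with $\varepsilon=\varepsilon_*$ and $D=2L\Delta$. Its hypothesis holds by (1).

Now let $\alpha>0$. For $q\ge1$, write $\varepsilon_*^2=2L\Delta$. Split the target as

$$\nu^2=\min\{\varepsilon_*^2,\ q\varepsilon_*^2+\kappa\zeta^2\},\qquad\varepsilon^2=\varepsilon_*^2-\nu^2 .$$

The hypothesis of Lemma 4 holds with $D=2L\Delta-\nu^2\ge0$. This is clear if $\varepsilon=0$. Otherwise $q<1$ and $\varepsilon^2=\theta\varepsilon_*^2-\kappa\zeta^2$, and the hypothesis is a rearrangement of $\varepsilon_*^2\le R(\lambda)$.

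**Construction.** Let $y$ be a free coordinate. The masks restricted to the other coordinates $x$ have the same $\delta$. Take $f$ and $x^0$ from Lemma 4 on those coordinates. For $\omega\in\{-1,1\}$, set

$$\mathcal L^\omega(x,y)=f(x)+\frac{(Ly-\omega\nu)^2}{2L}.$$

This function is convex and $L$-smooth, and its gap at $(x^0,0)$ is at most $\Delta$.

Put $\bar q=\min\{q,1\}$. Let $m'$ clients have perfect links and hold $f(x)+(1-\bar q)Ly^2/2$. The other clients are never reached. They all hold the function that makes the average equal to $\mathcal L^\omega$. Its curvature in $y$ is $(1+\bar q/\kappa)L\le\beta^2L$.

**Dissimilarity.** The gradient of a reachable client differs from $\nabla\mathcal L^\omega$ only in $y$, by $a=\omega\nu-\bar qLy$. By convexity of the square,

$$a^2\le(1-\bar q)\nu^2+\bar q(Ly-\omega\nu)^2 .$$

The definition of $\nu$ gives $(1-\bar q)\nu^2\le q\varepsilon^2+\kappa\zeta^2$. At sparse points,

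$$\|\nabla\mathcal L^\omega\|^2\ge\varepsilon^2+(Ly-\omega\nu)^2.\tag{12}$$

Together these imply $a^2\le q\|\nabla\mathcal L^\omega\|^2+\kappa\zeta^2$. The first inequality in (7) is an equality here, so the dissimilarity assumption holds.

**Conclusion.** Nothing that the algorithm observes depends on $\omega$. Averaging (12) over the two signs gives at least $\varepsilon^2+\nu^2=\varepsilon_*^2$ for every sparse output. ∎

### G. Proof of Theorem 3

We use [18, Theorem 3], which states the following. There are universal constants $c_0,c_0'>0$ such that, for $L,\Delta',\sigma>0$ and $\epsilon\le c_0'\sqrt{L\Delta'}$, there exist a distribution over $L$-smooth functions $h$ in some finite dimension with $h(0)-\inf h\le\Delta'$, and an unbiased gradient oracle of variance at most $\sigma^2$, for which every randomized algorithm needs at least $c_0L\Delta'\sigma^2/\epsilon^4$ queries to reach a point with $\mathbb E\|\nabla h\|\le\epsilon$.

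For $\sigma=0$, Theorem 3 follows from Theorem 2, so let $\sigma>0$. Put $\vartheta=1/(1+\theta I_\infty)$ and $v=v_T$. Let $0<B\le L\Delta/2$. Since $r=0$ and $\bar\zeta^2\le L\Delta$, (10) shows that replacing $L\Delta$ by $L\Delta-B$ lowers the floor by exactly $2\vartheta B$.

Take the problems of Theorem 2 for this smaller gap. On further free coordinates, add to every client the same $L$-smooth function $h$, with gap at most $B/L$ and drawn independently of $\omega$. The differences between client gradients are unchanged and $\|\nabla\mathcal L\|$ does not decrease, so all assumptions hold. The expected error is at least

$$\varepsilon_*^2-2\vartheta B+\mathbb E\|\nabla h\|^2,\tag{13}$$

where $\nabla h$ is evaluated at the output.

Let the $m'$ reachable clients succeed independently with probability $p$. The expected number of stochastic gradients is $\bar n=m'\tau pT\ge1$, and $v=\sigma^2/\bar n$. With probability at least $1/2$, the links allow at most $2\bar n$ of them. Applying the cited theorem conditionally on each such link pattern gives a distribution of $h$ with

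$$\mathbb E\|\nabla h\|^2\ge c_1\min\{B,\sqrt{Bv}\}$$

for a universal $c_1\in(0,1]$.

**Case $\vartheta\le c_1/4$.** Choose $B=\min\{L\Delta/2,\ c_1^2v/(16\vartheta^2)\}$. Then $2\vartheta B\le\frac{c_1}{2}\min\{B,\sqrt{Bv}\}$. The excess over $\varepsilon_*^2$ in (13) is at least

$$\frac{c_1}{2}\min\{B,\sqrt{Bv}\}\ge\frac1C\min\{L\Delta,\sqrt{L\Delta v},v/\vartheta\}.$$

**Case $\vartheta>c_1/4$.** Use instead the one-dimensional function $h(t)=(Lt-\omega'a)^2/(2L)$, where $\omega'$ is a uniform sign and

$$\gamma=\frac{1-\vartheta}{2\bar n},\qquad a^2=\min\{\gamma\sigma^2,L\Delta\},\qquad B=\frac{a^2}{2}.$$

The oracle returns $Lt-\omega'a\xi/\gamma$ with a fresh $\xi\sim\mathrm{Bernoulli}(\gamma)$. It is unbiased and has variance at most $\sigma^2$.

With probability at least $1-\gamma\bar n=(1+\vartheta)/2$, all the variables $\xi$ are zero. This event is independent of $\omega'$, and on it the output is independent of $\omega'$. Hence $\mathbb E|h'|^2\ge a^2(1+\vartheta)/2$. The excess in (13) is at least

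$$\frac{(1-\vartheta)a^2}{2}\ge\frac{(1-\vartheta)^2}{4}\min\{v,L\Delta\}.$$

In both cases the excess is at least $(1-\vartheta)^2\min\{L\Delta,\sqrt{L\Delta v},v/\vartheta\}/C$. By (5), $1/\vartheta\ge\theta/\delta$ and $1-\vartheta\ge\theta(1-\delta)$, which completes the proof. ∎

### H. Proof of Proposition 1

Let $a^2=2\delta\Delta/L$ and $x^*=(a/\delta)u$, with $u$ as in Appendix E. Every sparse vector is at distance at least $a$ from $x^*$. Define

$$f(x)=\tfrac L2\,\chi_1(\|x-x^*\|),\qquad\psi(x)=\tfrac L2\,\chi_2(\|x-x^*-\tfrac a3u\|),$$

where

$$
\chi_1(t)=\begin{cases}t^2/2,&t\le a,\\ at-a^2/2,&t\ge a,\end{cases}\qquad
\chi_2(t)=\begin{cases}a^2/9-t^2/2,&t\le a/3,\\ (2a/3-t)_+^2/2,&t\ge a/3.\end{cases}
$$

Both $f$ and $\psi$ are $L/2$-smooth. We have $f(0)=\Delta-La^2/4$, $\psi(0)=0$ and $0\le\psi\le La^2/18$. Thus $f+\psi$ and $f-\psi$ are $L$-smooth with gap at most $\Delta$. Their gradients agree at all sparse points, so the output has the same distribution for both.

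Now $\|\nabla f(x)\|=\frac L2\min\{\|x-x^*\|,a\}$ and $\|\nabla\psi(x^*)\|=La/6$. By smoothness of $\psi$, it follows that $\|\nabla f\|+\|\nabla\psi\|\ge La/6$ everywhere. The mean of $\|\nabla f\pm\nabla\psi\|^2$ over the two signs is therefore at least $L^2a^2/72=\delta L\Delta/36$. By (5), $\varepsilon_*^2\le2\delta L\Delta$, which proves the claim. ∎
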